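# Optimal Convergence Rates for Multi-Class Cost-Sensitive Boosting with Shared Binary Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the Boostability theorem of Appel, Burgos-Artizzu and Perona for REBEL, keeping their loss, model and weak learning condition. Their analysis needs order ε⁻² ln(1/ε) weak learners to come within ε of the minimum loss. We show that REBEL's true worst-case rate is Θ(1/(γ²ε)), where γ is the edge, for every cost matrix that has two unequal error costs in some row. We then give a training procedure whose dependence on 1/ε is polylogarithmic. For K classes and N samples, it uses O(γ⁻²(s + ln min{N, 1/ε} + ln ln(K/ε)) ln(K/ε)) weak learners, where s is the largest number of non-maximal entries in a row of the cost matrix. For taxonomic costs, s is the size of the largest top-level branch. For every taxonomy with s ≥ 2, and for small ε and large N, this bound is optimal up to an absolute constant among all algorithms that call a weak learner and output an additive model.

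## 1 Introduction

The time needed to evaluate a boosted classifier grows with its number of weak learners. REBEL [1] keeps this number small by sharing each binary weak learner among all classes. It trains on an exponential loss whose minimizer ranks the classes by cost.

The main theorem of [1] bounds the excess loss $E_T=\mathcal L_T-\mathcal L^*$ after $T$ iterations:

$$E_T\le E_0\,e^{-\phi^2T/2}\quad\text{while } E_T\ge E_\bullet,\qquad \phi=\gamma_R\,\frac{E_\bullet}{E_\bullet+c^*}.\tag{1}$$

Here $\gamma_R$ is a multi-class edge, $c^*$ depends on the costs, and $E_\bullet$ is a threshold below which the training cost is zero. Since the loss is an average, $E_\bullet$ has order $1/N$. (The formula for it in [1] omits a factor $1/2N$.) When $c^*>0$, the exponent in Eq. 1 is therefore of order $T/N^2$.

We ask how much of this slowness is due to the analysis, how much to the algorithm, and how much is unavoidable. Our contributions are:

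1. matching upper and lower bounds for REBEL itself, for every fixed cost matrix with unequal error costs in a row (see Sec. 3)
2. a procedure for the same loss and model that is exponentially faster in $1/\varepsilon$, and whose number of weak learners is governed by $s$ rather than $K$ (see Sec. 4)
3. a lower bound showing that this procedure is optimal for every non-trivial taxonomy (see Sec. 5)

## 2 Related Work

Two lines of work bear on Eq. 1: boosting with shared binary weak learners, and boosting toward finite real-valued targets.

With uniform costs, REBEL is factorized AdaBoost.MH with real-valued votes. Kégl [9] asked for its convergence rate. Zou et al. [16] showed that sharing costs at most a factor $\sqrt{2K}$ in the edge, and Zou and Xu [15] reduced this to 3. These results concern one-hot targets, for which all optimal scores are infinite. Unequal costs make some optimal scores finite, and we show that their rate then fails. Appel and Perona [2] design weak learners with which REBEL makes progress on any dataset. Bressan et al. [4] characterize which cost-sensitive guarantees can be boosted.

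For the scalar exponential loss, Mukherjee, Rudin and Schapire [10] and Telgarsky [14] prove $O(1/\varepsilon)$ rates with data-dependent constants. The closest work to our procedure is that of Duffy and Helmbold [6]. They fit bounded scalar targets to accuracy $\eta$ in $O(\gamma^{-2}\ln N\ln(1/\eta))$ iterations, using an exponential potential with a shrinking scale. Running their method once per class multiplies this count by $K$. Joly et al. [8] fit weak learners to random projections of vector residuals. Qian and Ge [11] boost vector-valued weak learners with a geometric median, which is outside the additive model.

We borrow the shrinking scale from [6] and the random directions from [8]. From Freund [7] and Schapire [12] we borrow the comparison of a weak learner with a biased coin, and the idea of giving up on a few samples. Our results differ from this work in three ways:

- each sample steers at most $s$ scores, so the other classes add only logarithmically to the count
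- $s$ is added to $\ln N$ instead of multiplying it
- the lower bounds hold for each cost matrix in a broad family

## 3 Approach

In this section, we restate the framework of [1] and determine the rate of its greedy optimizer.

| **Notation** | |
|---|---|
| costs, for true class $y$ and prediction $k$ | $c_{yy}=0$, and $0<c_{yk}\le1$ for $k\ne y$ |
| savings over the worst prediction | $b_{yk}=\max_jc_{yj}-c_{yk}$, $\;B_y=\sum_kb_{yk}$ |
| forgivable predictions | $J_y=\{k:b_{yk}>0\}$, $\;s=\max_y\lvert J_y\rvert$ |
| coefficients of the loss | $c^-_{yk}=b_{yk}$, $\;c^+_{yk}=B_y-b_{yk}$, $\;m_{yk}=(c^+_{yk}c^-_{yk})^{1/2}$ |
| optimal scores | $\theta_{yk}=\frac12\ln(c^-_{yk}/c^+_{yk})\in[-\infty,\infty]$ |

Note that $y\in J_y$ and $B_y\le s<K$. We write $C$ for the cost matrix and $\|\cdot\|$ for the Euclidean norm, and set $\operatorname{sign}(0)=1$.

The model is

$$\mathbf H(\mathbf x)=\mathbf a_0+\sum_{t=1}^Tf_t(\mathbf x)\,\mathbf a_t,\qquad f_t(\mathbf x)\in\{\pm1\},\quad\mathbf a_t\in\mathbb R^K,\tag{2}$$

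and it predicts the class with the largest score. For a sample $(\mathbf x_n,y_n)$, let $w^\pm_{nk}=c^\pm_{y_nk}e^{\pm H_k(\mathbf x_n)}$. The excess loss and the constant $c^*$ of [1] are

$$E=\frac1{2N}\sum_{n,k}e_{nk},\qquad e_{nk}=\Big(\sqrt{w^+_{nk}}-\sqrt{w^-_{nk}}\Big)^2,\qquad c^*=\frac1N\sum_{n,k}m_{y_nk}.$$

The training cost is zero once $E<\mu/(2N)$, where $\mu=\min_{k\ne y}c_{yk}^2/B_y$ (see S.1).

### Weak Learning Condition

A weak learner has *edge* $\gamma\in(0,1]$ if, given any $\mathbf z\in\mathbb R^N$, it returns a binary $f$ with

$$\sum_nz_nf(\mathbf x_n)\ge\gamma\sum_n|z_n|.\tag{3}$$

A hypothesis set $\mathcal F=-\mathcal F$ has edge $\gamma$ if it always contains such an $f$. The multi-class condition of [1] requires, for every real matrix $(g_{nk})$, some $f\in\mathcal F$ with

$$\sum_k\Big|\sum_ng_{nk}f(\mathbf x_n)\Big|\ge\gamma_R\sum_{n,k}|g_{nk}|.\tag{4}$$

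Taking one non-zero column shows that Eq. 4 implies Eq. 3 with $\gamma=\gamma_R$. The converse is proved in [1] with $\gamma_R=\gamma/K$. It holds with $\gamma_R=\gamma/\sqrt{2K}$, the factor found in [16] (see S.2).

### Greedy Iterative Minimization

REBEL starts from $\mathbf H=\mathbf 0$. At each iteration it adds the pair $(f,\mathbf a)$, with $f\in\mathcal F$, that minimizes the loss.

**Theorem 1.** *Under Eq. 4, and for $0<\varepsilon<E_0$, REBEL has $E_T\le\varepsilon$ whenever*

$$T\ge\frac2{\gamma_R^2}\Big(\ln\frac{E_0}\varepsilon+\frac{c^*}\varepsilon\Big).$$

*Moreover, Eq. 1 holds with $\gamma_R\phi$ in place of $\phi^2$.*

If $s=1$, then $c^*=0$ and convergence is geometric. For every other cost matrix, the term in $1/\varepsilon$ is necessary.

**Theorem 2.** *For every $C$ with $s\ge2$ there are $c_1,N_0>0$ with the following property. For all $N\ge N_0$ and $1/N\le\gamma\le1/20$, there are $N$ samples and a hypothesis set with edge $\gamma$ on which REBEL has positive training cost, and hence $E_T\ge\mu/(2N)$, for all $1\le T\le c_1N/\gamma^2$.*

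For fixed $C$ with $s\ge2$, and in this range, REBEL thus needs $\Theta(N/\gamma^2)$ iterations in the worst case to reach zero training cost. Taking $N$ of order $1/\varepsilon$, it needs $\Theta(1/(\gamma^2\varepsilon))$ iterations to reach excess loss $\varepsilon$.

## 4 Annealed Training

In this section, we keep the loss and the model but change how the weak learners are trained. The procedure takes $\gamma$ and $\varepsilon\in(0,1)$ as inputs. Define

$$N_\varepsilon=\min\{N,1/\varepsilon\},\qquad\Lambda=\lceil\ln(K^2/\varepsilon)\rceil+10,\qquad D=s+2\ln(N_\varepsilon\Lambda)+24,$$

$$\kappa=\gamma^2/12,\qquad T_1=\lceil10D\Lambda/\kappa\rceil,\qquad T_2=\lceil7D\Lambda/\kappa\rceil.$$

Let $\bar\theta_{yk}$ be $\theta_{yk}$ clipped to $[-\Lambda,\Lambda]$. If sample $n$ has score vector $\mathbf H$, its *residual* is $\mathbf r_n=(\bar\theta_{y_nk}-H_k)_{k\in J_{y_n}}$, which has at most $s$ entries. At scale $\sigma>0$, let

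$$u_\sigma(\mathbf r)=\sqrt{1+\|\mathbf r\|^2/\sigma^2},\qquad\psi_\sigma(\mathbf r)=e^{D(u_\sigma(\mathbf r)-2)}.$$

Each sample is either *active* or *retired*, and has the potential

$$\Psi_n(\mathbf H)=\lambda\sum_{k\notin J_{y_n}}e^{H_k}+\begin{cases}\omega\,\psi_\sigma(\mathbf r_n)&\text{if active,}\\[2pt]\frac12\big(\psi_{\sigma_n}(\mathbf r_n)+e^{4D}\big)&\text{if retired.}\end{cases}$$

Initially all samples are active, $\mathbf a_0=-9\Lambda\mathbf 1$, $\sigma=\sqrt D$, $\omega=e^{-\kappa T_1}$ and $\lambda=e^{9\Lambda}/K$. For $t=1,\dots,T_1+T_2$:

1. If $t\le T_1$, multiply $\omega$ by $e^\kappa$. Otherwise, retire each active sample with $u_\sigma(\mathbf r_n)>6$, recording $\sigma_n=\sigma$, and then divide $\sigma$ by $1+\kappa/(6D)$. In both cases, divide $\lambda$ by $e^{\gamma^2/(32D)}$.
2. Draw $\mathbf v$ uniformly from $\{\pm1\}^K$ and set $\mathbf a_t=\frac{\gamma\sigma}{4D}\mathbf v$.
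3. Call the weak learner on $z_n=\frac12\big[\Psi_n(\mathbf H(\mathbf x_n)-\mathbf a_t)-\Psi_n(\mathbf H(\mathbf x_n)+\mathbf a_t)\big]$. With its answer $f_t$, add $f_t\mathbf a_t$ to $\mathbf H$.

An iteration takes one call and $O(NK)$ further operations.

**Theorem 3.** *For every cost matrix, training set and weak learner with edge $\gamma$, this procedure ends with $E\le\varepsilon$ with probability at least $0.99$. Its number of weak learners satisfies*

$$\boxed{\,T\le\frac{216\,\Lambda}{\gamma^2}\Big(s+2\ln(N_\varepsilon\Lambda)+24\Big).}$$

| Method | Weak learners sufficient for $E\le\varepsilon$, up to constants |
|---|---|
| REBEL, analysis of [1] with $E_\bullet=\varepsilon$ | $K^2\gamma^{-2}(1+c^*/\varepsilon)^2\ln(E_0/\varepsilon)$ |
| REBEL, Theorem 1 | $K\gamma^{-2}\big(\ln(E_0/\varepsilon)+c^*/\varepsilon\big)$ |
| [6], run once per class on the targets $\bar\theta$ | $K\gamma^{-2}\Lambda\ln N$ |
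| Theorem 3 | $\gamma^{-2}\Lambda\big(s+\ln(N_\varepsilon\Lambda)\big)$ |

Table 1: Guarantees for general costs under Eq. 3, where $\Lambda=\Theta(\ln(K/\varepsilon))$.

For example, let $s=O(\ln K)$, and let $N$ and $1/\varepsilon$ be polynomial in $K$. Theorem 3 then gives $O(\gamma^{-2}\ln^2K)$, while the other rows are at least linear in $K$.

## 5 Optimality

Call a set $J$ of at least two classes a *block* if $J\subseteq J_y$ for all $y\in J$. The vectors $\boldsymbol\theta_y=(\theta_{yk})_{k\in J}$, for $y\in J$, are then finite. The *rank* of the block is the dimension of their affine hull. It is at least 1, because $\theta_{yy}$ is the unique largest entry of $\boldsymbol\theta_y$.

A *booster* is any algorithm, possibly randomized, that makes $T$ adaptive calls to a weak learner and outputs a model (Eq. 2) built from the answers. It may choose all the vectors $\mathbf a_t$ after its last call.

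**Theorem 4.** *Let $C$ have a block of rank $d$. There is $\varepsilon_0(C)>0$ with the following property. Suppose that $\gamma\le1/10$, $\varepsilon\le\varepsilon_0(C)$ and $N_\varepsilon\ge(K\gamma^{-1}\ln(1/\varepsilon))^{40}$. Then there are $N$ samples and a weak learner with edge $\gamma$ against which every booster with*

$$T\le\frac{(d+\ln N_\varepsilon)\ln(1/\varepsilon)}{20000\,\gamma^2}$$

*has $E>\varepsilon$ with probability at least $0.99$.*

The weak learner here may use randomness and remember its earlier answers. Every answer satisfies Eq. 3.

### Taxonomic Costs

Let the classes be the leaves of a rooted tree whose internal nodes have at least two children. Costs are *taxonomic* if $c_{yk}$ depends only on $y$ and on the lowest common ancestor of $y$ and $k$, and increases strictly as that ancestor approaches the root. Then $J_y$ is the top-level branch containing $y$. If $s\ge2$, the largest branch is a block of rank $s-1$ (see S.5).

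In the range of Theorem 4, $\Lambda=\Theta(\ln(1/\varepsilon))$ and $\Lambda\le N_\varepsilon$. Theorems 3 and 4 therefore match.

**Corollary.** *For every taxonomic cost matrix with $s\ge2$, in the range of Theorem 4, the optimal worst-case number of weak learners is*

$$\Theta\Big(\gamma^{-2}\big(s+\ln\min\{N,1/\varepsilon\}\big)\ln(1/\varepsilon)\Big),$$

*with absolute implied constants.*

## 6 Discussion

Two questions remain: (1) why is the greedy method slow, and (2) what do these results leave open?

(1) A sample that has reached a finite optimal score is harmed by every further step. Once most samples have done so, any step that lowers the average loss is tiny, and the remaining mistakes are corrected slowly. The potential of Sec. 4 gives almost no weight to well-fitted samples and shrinks its steps on a schedule.

(2) Our bounds concern the training set, and they inherit from [1] the strong assumption of an edge on every relabeling. If only zero training cost is wanted, one can ignore the costs and use $O(\gamma^{-2}\ln(NK))$ weak learners [15]. A small excess loss is a stronger goal, since the scores then estimate every $b_{yk}$ (see S.1). Theorem 4 does not cover algorithms that search a known hypothesis set exhaustively. For non-taxonomic costs, a gap between $d$ and $s$ may remain. We also do not determine the best dependence on $C$ in Theorems 1 and 2.

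## 7 Conclusions

We found the worst-case rate of REBEL for each fixed cost matrix with unequal error costs in a row, and it is polynomial. The same loss can be minimized with a number of shared weak learners that is polylogarithmic in $1/\varepsilon$. For taxonomies, we determined this number up to an absolute constant. It depends on the taxonomy through the size of its largest branch.

## References

[1] R. Appel, X. Burgos-Artizzu, and P. Perona. Improved multi-class cost-sensitive boosting via estimation of the minimum-risk class. arXiv:1607.03547, 2016.

[2] R. Appel and P. Perona. A simple multi-class boosting framework with theoretical guarantees and empirical proficiency. *ICML*, 2017.

[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

[4] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Of dice and games: A theory of generalized boosting. arXiv:2412.08012, 2024.

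[5] T. Cover and S. Pombra. Gaussian feedback capacity. *IEEE Transactions on Information Theory*, 1989.

[6] N. Duffy and D. Helmbold. Boosting methods for regression. *Machine Learning*, 2002.

[7] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

[8] A. Joly, L. Wehenkel, and P. Geurts. Gradient tree boosting with random output projections for multi-label classification and multi-output regression. arXiv:1905.07558, 2019.

[9] B. Kégl. Open problem: A (missing) boosting-type convergence result for AdaBoost.MH with factorized multi-class classifiers. *COLT*, 2014.

[10] I. Mukherjee, C. Rudin, and R. Schapire. The rate of convergence of AdaBoost. *JMLR*, 2013.

[11] J. Qian and S. Ge. (α,β)-stability for boosting vector-valued prediction. arXiv:2602.18866, 2026.

[12] R. Schapire. Drifting games. *Machine Learning*, 2001.

[13] S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

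[14] M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 2012.

[15] X. Zou and J. Xu. Factorized AdaBoost.MH achieves the same convergence rate as AdaBoost.MH. arXiv:2608.01091, 2026.

[16] X. Zou, Z. Zhou, J. Xu, and W. Liu. A boosting-type convergence result for AdaBoost.MH with factorized multi-class classifiers. *NeurIPS*, 2024.

# Supplementary Materials

We use two facts about a uniform sign vector $\mathbf v$. The first is Khinchin's inequality [13], and the second follows from $\cosh x\le e^{x^2/2}$:

$$\mathbb E|\langle\mathbf g,\mathbf v\rangle|\ge\|\mathbf g\|/\sqrt2,\qquad\mathbb E\cosh\langle\mathbf g,\mathbf v\rangle\le e^{\|\mathbf g\|^2/2}.\tag{5}$$

## S.1 Excess Loss

Fix a sample $n$ of class $y$ with scores $H_k$. If $m_{yk}>0$, expanding the square gives

$$e_{nk}=2m_{yk}\big(\cosh(H_k-\theta_{yk})-1\big)\ge m_{yk}(H_k-\theta_{yk})^2.\tag{6}$$

Let $p_k=b_{yk}/B_y$ and $\pi_k=e^{H_k}/(2\cosh H_k)$.

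**Claim:** $e_{nk}\ge2B_y(\pi_k-p_k)^2$. Consequently, $E<\mu/(2N)$ implies zero training cost.

**Proof:** We have $w^+_{nk}-w^-_{nk}=2B_y(\pi_k-p_k)\cosh H_k$. By Cauchy–Schwarz, $(\sqrt{w^+_{nk}}+\sqrt{w^-_{nk}})^2\le2B_y\cosh H_k$. Dividing the square of the first expression by the second gives the inequality.

If $H_k\ge H_y$ for some $k\ne y$, then $(\pi_k-p_k)+(p_y-\pi_y)\ge c_{yk}/B_y$. Hence $e_{nk}+e_{ny}\ge c_{yk}^2/B_y\ge\mu$. ∎

## S.2 Upper Bound for REBEL

**Claim:** Eq. 3 implies Eq. 4 with $\gamma_R=\gamma/\sqrt{2K}$.

**Proof:** Let $\mathbf g_n$ be the rows of the matrix. For any sign vector $\mathbf v$, apply Eq. 3 to $z_n=\langle\mathbf g_n,\mathbf v\rangle$. This shows that the largest value of the left side of Eq. 4 is at least $\gamma\sum_n|\langle\mathbf g_n,\mathbf v\rangle|$. Average over $\mathbf v$, using Eq. 5 and $\sqrt K\|\mathbf g_n\|\ge\sum_k|g_{nk}|$. ∎

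**Proof of Theorem 1:** For a candidate $f$, define

$$q_k^\pm=\frac1{2N}\Big(\sum_{f(\mathbf x_n)=1}w^\pm_{nk}+\sum_{f(\mathbf x_n)=-1}w^\mp_{nk}\Big),\qquad S_k=q_k^++q_k^-,\qquad G_k=q_k^+-q_k^-.$$

The $S_k$ do not depend on $f$ and sum to $E+c^*$. Also, $G_k=\frac1{2N}\sum_n(w^+_{nk}-w^-_{nk})f(\mathbf x_n)$.

Adding $f\mathbf a$ gives excess loss $\sum_k(q_k^+e^{a_k}+q_k^-e^{-a_k})-c^*$, which is minimized by $a_k=\frac12\ln(q_k^-/q_k^+)$. If $a_k$ is infinite, we pass to the limit. All weights in coordinate $k$ then vanish, and that coordinate is left alone afterwards. The loss decreases by

$$\sum_k\Big(S_k-\sqrt{S_k^2-G_k^2}\Big)\ge\sum_{k:S_k>0}\frac{G_k^2}{2S_k}\ge\frac{(\sum_k|G_k|)^2}{2(E+c^*)}.\tag{7}$$

Since $|w^+_{nk}-w^-_{nk}|\ge e_{nk}$, Eq. 4 supplies an $f$ with $\sum_k|G_k|\ge\gamma_RE$. Therefore

$$E_t-E_{t+1}\ge\frac{\gamma_R^2E_t^2}{2(E_t+c^*)}.$$

We may assume $E_T>0$. The function $\ln E-c^*/E$ is increasing and concave, with derivative $(E+c^*)/E^2$. It thus falls by at least $\gamma_R^2/2$ per iteration, which gives

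$$\ln\frac{E_0}{E_T}+\frac{c^*}{E_T}\Big(1-\frac{E_T}{E_0}\Big)\ge\frac{\gamma_R^2T}2.$$

The first assertion follows. If $E_T\ge E_\bullet$, the left side is at most $(1+c^*/E_\bullet)\ln(E_0/E_T)$, which proves the second. ∎

## S.3 Lower Bound for REBEL

Choose $y$ and $k\in J_y\setminus\{y\}$. Then $m=\min\{m_{yy},m_{yk}\}>0$ and $0<\theta_{yy}-\theta_{yk}<\infty$. Give $\mathbf x_1$ the label $k$. Give the other $M=N-1$ points, which we call the *bulk*, the label $y$.

Let $h=\lceil3\gamma M\rceil$ and $\rho=h/M$, so that $3\gamma\le\rho\le5\gamma\le1/4$. Let $\mathcal F$ consist of all binary functions that differ from their value at $\mathbf x_1$ on at most $h$ bulk points.

**Claim (1):** $\mathcal F$ has edge $\gamma$.

**Proof:** Let $Z=\sum_nz_n$ and $Z^*=\max_f\sum_nz_nf(\mathbf x_n)$. The constant functions give $|Z|\le Z^*$.

Pick $h$ bulk points at random. Start from the constant $1$ and flip it on the chosen points with $z_n<0$. Taking expectations, $Z^*\ge Z+2\rho\sum_{n\ge2}\max\{-z_n,0\}$. Symmetrically, $Z^*\ge-Z+2\rho\sum_{n\ge2}\max\{z_n,0\}$. Averaging the two gives $\sum_{n\ge2}|z_n|\le Z^*/\rho$.

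Since $|z_1|\le|Z|+\sum_{n\ge2}|z_n|$, we obtain $\sum_n|z_n|\le3Z^*/\rho\le Z^*/\gamma$. ∎

**Claim (2):** For $N$ large enough in terms of $C$, REBEL's first weak learner is constant.

**Proof:** By symmetry take $f(\mathbf x_1)=1$, so that $x=\sum_{n\ge2}f(\mathbf x_n)\in[M/2,M]$. Then

$$2NG_j=(c^+_{kj}-c^-_{kj})+(c^+_{yj}-c^-_{yj})\,x.$$

For large $N$, each $|G_j|$ is constant or strictly increasing on this interval. It is strictly increasing for $j\notin J_y$, and such a $j$ exists. The left side of Eq. 7 is therefore maximized only at $x=M$. ∎

**Proof of Theorem 2:** As in the lower bounds of [10], we compare the step sizes with the total movement required. Fix $j\in\{y,k\}$ and let $U_j=\sum_ne_{nj}$.

The constant score $\theta_{yj}$ makes every bulk term of $U_j$ vanish. The first iteration picks the best constant score, so afterwards $U_j\le U$ for some $U>0$ depending only on $C$.

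A later iteration, with coefficient $a_{tj}$, reduces $U_j$ by

$$4N\sqrt{q_j^+q_j^-}\,(\cosh a_{tj}-1)\ge Mm\,a_{tj}^2,$$

because $2N\sqrt{q_j^+q_j^-}\ge\sum_nm_{y_nj}$ by Cauchy–Schwarz. Hence $\sum_{t\ge2}a_{tj}^2\le U/(Mm)$.

Let $\bar H_j$ be the mean of $H_j$ over the bulk. Eq. 6 gives $|\bar H_j-\theta_{yj}|\le\sqrt{U/(Mm)}$. Each $f\in\mathcal F$ has $f(\mathbf x_1)$ within $2\rho\le10\gamma$ of its bulk mean, so $|H_j(\mathbf x_1)-\bar H_j|\le10\gamma\sum_{t=2}^T|a_{tj}|$. Combining these bounds,

$$|H_j(\mathbf x_1)-\theta_{yj}|\le\big(1+10\gamma\sqrt T\big)\sqrt{U/(Mm)}.$$

For $N_0$ large, $c_1$ small and $T\le c_1N/\gamma^2$, this is less than $(\theta_{yy}-\theta_{yk})/2$. Then $H_y(\mathbf x_1)>H_k(\mathbf x_1)$, and $\mathbf x_1$ is misclassified. ∎

## S.4 Analysis of Annealed Training

**Claim (1):** Let $\mathbf r$ have at most $D$ entries, and let $\mathbf v$ be a uniform sign vector of the same length. Let $\xi\in\{\pm1\}$ have conditional mean $\gamma\operatorname{sign}\langle\mathbf r,\mathbf v\rangle$ given $\mathbf v$. If $0<\tau=D\alpha/\sigma\le\gamma/4$, then

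$$\mathbb E\,\psi_\sigma(\mathbf r-\alpha\xi\mathbf v)\le\psi_\sigma(\mathbf r)+\frac{\gamma\tau}3\big(2-\psi_\sigma(\mathbf r)\big).$$

**Proof:** Write $u=u_\sigma(\mathbf r)\ge1$, $\zeta=\tau\langle\mathbf r,\mathbf v\rangle/(\sigma u)$ and $\chi=\|\mathbf r\|/(\sigma u)\le1$. Concavity of the square root gives

$$D\,u_\sigma(\mathbf r-\alpha\xi\mathbf v)\le Du+\tau^2/2-\xi\zeta.$$

Averaging over $\xi$, and then over $\mathbf v$ with Eq. 5,

$$\frac{\mathbb E\,\psi_\sigma(\mathbf r-\alpha\xi\mathbf v)}{\psi_\sigma(\mathbf r)}\le e^{\tau^2/2}\,\mathbb E\big[\cosh\zeta-\gamma|\sinh\zeta|\big]\le e^{\tau^2}-\frac{\gamma\tau\chi}{\sqrt2}.$$

Here $e^{\tau^2}\le1+1.04\tau^2\le1+0.26\gamma\tau$.

If $u\ge2$, then $\chi\ge\sqrt3/2$ and the ratio is at most $1-\gamma\tau/3$. If $u<2$, then $\psi_\sigma(\mathbf r)<1$ and the expected increase is at most $0.26\gamma\tau$. The claim holds in both cases. ∎

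Let $\Phi=\frac1N\sum_n\Psi_n(\mathbf H(\mathbf x_n))$.

**Claim (2):** Given the past, an iteration increases $\Phi$ by at most $2\kappa$ in expectation.

**Proof:** Consider Step 1. A sample is retired only when $\omega=1$ and $\psi_\sigma>e^{4D}$, so retiring it lowers its potential. Shrinking $\sigma$ raises $u_\sigma\le6$ by at most $\kappa/D$. In either stage, the term $\omega\psi_\sigma$ of a sample that stays active is thus multiplied by at most $e^\kappa$.

In Step 3, for $x\in\{\pm1\}$, the value $\Psi_n(\mathbf H(\mathbf x_n)+x\mathbf a_t)$ equals a quantity independent of $x$, minus $xz_n$. Let $\xi_n$ be a random sign with conditional mean $\gamma\operatorname{sign}\langle\mathbf r_n,\mathbf v_{J_{y_n}}\rangle$. Eq. 3 gives $\sum_nz_nf_t(\mathbf x_n)\ge\sum_nz_n\mathbb E[\xi_n\mid\mathbf v]$. Replacing each $f_t(\mathbf x_n)$ by $\xi_n$ can therefore only increase the expected total potential.

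After this replacement, we bound the three kinds of terms separately, with $\alpha=\gamma\sigma/(4D)$.

(a) For an active sample, $\tau=\gamma/4$. Claim (1) takes $\omega\psi_\sigma$ to at most $(1-\kappa)\omega\psi_\sigma+2\kappa$, since $\omega\le1$. The factor $1-\kappa$ cancels the $e^\kappa$ of Step 1.

(b) For a retired sample, $\sigma_n\ge\sigma$, so $\tau\le\gamma/4$. By Claim (1), its term grows by at most $\kappa$.

(c) For $k\notin J_{y_n}$, the sign $v_k$ is independent of $\xi_n$. So $e^{H_k}$ is multiplied on average by $\cosh\alpha\le e^{\gamma^2/(32D)}$, using $\sigma^2\le D$. The change of $\lambda$ cancels this. ∎

**Proof of Theorem 3:** We have $T=T_1+T_2\le18D\Lambda/\kappa=216D\Lambda/\gamma^2$. We also record that

$$\Lambda\ge12,\qquad K^2e^{-\Lambda}\le e^{-10}\varepsilon,\qquad D\le K+5\Lambda\le e^{\Lambda/2}.$$

Initially $\|\mathbf r_n\|\le10\Lambda\sqrt D$, so $\omega\psi_\sigma(\mathbf r_n)\le1$ and $\Phi\le2$. By Claim (2), the final value has mean at most $2+2\kappa T\le37D\Lambda$. With probability at least $0.99$, it is at most $3700D\Lambda$.

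Assume this event, and apply the retirement rule once more, which does not increase $\Phi$. We split $E$ into three parts.

*Entries with $k\notin J_{y_n}$.* Here $e_{nk}=B_{y_n}e^{H_k}\le Ke^{H_k}$. At the end, $\lambda\ge e^{9\Lambda-6.75\Lambda}/K\ge e^{2\Lambda}/K$. Since $D\Lambda\le e^\Lambda$, these entries contribute at most

$$\frac{K\Phi}{2\lambda}\le1850\,K^2e^{-2\Lambda}D\Lambda\le1850\,e^{-10}\varepsilon<\varepsilon/10.$$

*Other entries of active samples.* The second stage shrinks $\sigma$ by a factor of at least $e^{T_2\kappa/(7D)}\ge e^\Lambda$. Hence $\|\mathbf r_n\|\le6\sqrt D\,e^{-\Lambda}\le e^{-\Lambda/2}$.

If $\theta_{y_nk}$ was not clipped, the equality in Eq. 6 and $2m_{y_nk}\le B_{y_n}$ give $e_{nk}\le B_{y_n}e^{-\Lambda}$. If $\theta_{y_nk}<-\Lambda$, then $c^-_{y_nk}\le B_{y_n}e^{-2\Lambda}$ and $|H_k+\Lambda|\le1$, so $e_{nk}\le\max\{w^+_{nk},w^-_{nk}\}\le B_{y_n}e^{1-\Lambda}$. The case $\theta_{y_nk}>\Lambda$ is symmetric. These entries contribute at most $K^2e^{1-\Lambda}<\varepsilon/10$.

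*Other entries of retired samples.* By the AM–GM inequality and $\sigma_n\le\sqrt D\le D/2$, a retired sample has potential at least $e^{D+Du_{\sigma_n}/2}\ge e^{D+\|\mathbf r_n\|}$. Using $e^{D/2}\ge e^{12}N_\varepsilon\Lambda$ and $D^3e^{-D/2}\le216e^{-3}$,

$$\frac1N\sum_{n\text{ retired}}e^{\|\mathbf r_n\|}\le3700\,D\Lambda e^{-D}\le\frac1{4D^2N_\varepsilon}.$$

If $N_\varepsilon=N$, this shows that no sample is retired. Otherwise $N_\varepsilon=1/\varepsilon$. The clipped target lies between $0$ and the minimizer of the convex function $c^+e^H+c^-e^{-H}$, so $c^+e^{\bar\theta}+c^-e^{-\bar\theta}\le B_{y_n}\le s$. Thus $e_{nk}\le se^{\|\mathbf r_n\|}$, and these entries contribute at most $s^2\varepsilon/(8D^2)\le\varepsilon/8$.

The three parts sum to less than $\varepsilon$. ∎

## S.5 Rank of a Taxonomy

**Claim:** For taxonomic costs, a top-level branch $J$ with $|J|\ge2$ is a block of rank $|J|-1$.

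**Proof:** It is a block because $J_y=J$ for $y\in J$. Identify each node with its set of leaves. Since $\theta_{yk}$ is strictly increasing in $b_{yk}$,

$$\boldsymbol\theta_y=\nu_y\mathbf 1+\sum_{A:\,y\in A\subsetneq J}\nu_{yA}\mathbf 1_A,\qquad\nu_{yA}>0,$$

where $A$ ranges over nodes and $\mathbf 1_A$ is the indicator of $A$.

Let $\mathbf v\in\mathbb R^J$ be non-zero with sum zero, and write $v(A)=\sum_{k\in A}v_k$. Take a node of least depth with $v(A)\ne0$. Its parent has sum zero, so this node or one of its siblings has positive sum. From there, descend through children of positive sum to a leaf $y$. All nodes above the starting point have sum zero, so $\langle\boldsymbol\theta_y,\mathbf v\rangle>0$.

Applying this to $-\mathbf v$ gives $y'$ with $\langle\boldsymbol\theta_{y'},\mathbf v\rangle<0$. No non-zero vector with sum zero is therefore orthogonal to all differences $\boldsymbol\theta_y-\boldsymbol\theta_{y'}$. The rank is at least $|J|-1$, and $|J|$ points cannot have more. ∎

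## S.6 Lower Bound for Every Booster

We now prove Theorem 4. Let $\ell=\ln(1/\varepsilon)$ and $W=K\ell/\gamma$, so that $N\ge W^{40}$ and $\varepsilon\le W^{-40}$. Below, "for small $\varepsilon$" refers to a threshold depending only on $C$. By adding calls, we may take $T$ to be the integer part of the stated bound. For small $\varepsilon$, we have $W\ge30$ and $K+T+2\le W^2$.

Take $N$ distinct points with labels spread evenly over the block $J$, so each of its classes has at least $N/(2K)$ points. Write $\|g\|_N^2=\frac1N\sum_ng(\mathbf x_n)^2$.

Let $\mathcal U$ be the $d$-dimensional span of the differences $\boldsymbol\theta_y-\boldsymbol\theta_{y'}$. By compactness, there is $\Delta>0$ such that every unit $\mathbf v\in\mathcal U$ has $\langle\boldsymbol\theta_y-\boldsymbol\theta_{y'},\mathbf v\rangle\ge\Delta$ for some $y,y'\in J$. Extend $\mathbf v$ by zeros outside $J$, and set

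$$X_{\mathbf v}(\mathbf x_n)=\langle\mathbf H(\mathbf x_n),\mathbf v\rangle,\qquad\vartheta_{\mathbf v}(\mathbf x_n)=\langle\boldsymbol\theta_{y_n},\mathbf v\rangle.$$

With $m=\min_{y,k\in J}m_{yk}>0$, Eq. 6 shows that $E\le\varepsilon$ implies

$$\|X_{\mathbf v}-\vartheta_{\mathbf v}\|_N^2\le2\varepsilon/m\qquad\text{for all unit }\mathbf v\in\mathcal U.\tag{8}$$

### S.6.1 The Case $d\ge\ln N_\varepsilon$

We bound a Gram determinant from both sides, in the spirit of converses for channels with feedback [5]. Let $V_0$ be the span of the class indicators, and let $V_t=V_{t-1}+\operatorname{span}(f_t)$. Let $P_t$ be the orthogonal projection onto $V_t$.

**Claim:** A weak learner with edge $\gamma$ can ensure $\|P_{t-1}f_t\|_N\le2\gamma$ for all $t\le T$.

**Proof:** We round as in [3]. Given $\mathbf z$, let $g_0=\gamma\operatorname{sign}(\mathbf z)$. Consider the non-empty polytope of $g\in[-1,1]^N$ with $P_{t-1}g=P_{t-1}g_0$ and $\langle\mathbf z,g\rangle=\langle\mathbf z,g_0\rangle$. It has at most $K+t$ independent equality constraints, so a vertex has at most $K+t$ entries in $(-1,1)$.

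Round those entries to $\operatorname{sign}(z_n)$ to obtain $f_t$. This preserves Eq. 3, and $\|P_{t-1}f_t\|_N\le\gamma+2\sqrt{(K+t)/N}\le2\gamma$. ∎

Use this weak learner, and let $\Gamma$ be the Gram matrix of the functions $f_t-P_0f_t$. Then $\operatorname{tr}\Gamma\le T$, and by Gram–Schmidt,

$$\det\Gamma=\prod_t\|f_t-P_{t-1}f_t\|_N^2\ge(1-4\gamma^2)^T\ge e^{-5\gamma^2T}.$$

Suppose $E\le\varepsilon$. For unit $\mathbf v\in\mathcal U$, let $\mathbf u=(\langle\mathbf a_t,\mathbf v\rangle)_{t=1}^T$. Constants and $\vartheta_{\mathbf v}$ lie in $V_0$, so Eq. 8 gives $\mathbf u^\top\Gamma\mathbf u\le2\varepsilon/m$.

On the other hand, $\vartheta_{\mathbf v}$ is at distance at least $\Delta/(3\sqrt K)$ from every constant. For small $\varepsilon$, Eq. 8 then gives

$$\sqrt T\,\|\mathbf u\|\ge\Big\|\sum_tu_tf_t\Big\|_N\ge\frac\Delta{6\sqrt K}.$$

The linear map $\mathbf v\mapsto\mathbf u$ is thus injective. By the Courant–Fischer theorem, $\Gamma$ has $d$ eigenvalues of size at most $72KT\varepsilon/(m\Delta^2)$. As $T\le\varepsilon^{-1/20}$, this is at most $\sqrt\varepsilon/e$ for small $\varepsilon$.

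By $x\le e^{x-1}$ and the trace bound, the other eigenvalues have product at most $e^d$. Hence $\det\Gamma\le\varepsilon^{d/2}$, and so $T\ge d\ell/(10\gamma^2)$. This contradicts $T\le d\ell/(10^4\gamma^2)$.

### S.6.2 The Case $d<\ln N_\varepsilon$

Let $\beta=2\gamma\le1/5$. Call a sequence of random signs $\xi_1,\dots,\xi_T$ *admissible* if each has conditional mean in $[-\beta,\beta]$ given the earlier ones.

**Claim:** Fix reals $a_0,\dots,a_T,\vartheta$ and an integer $I\ge1$. Let $M_t=\sum_{i>t}|a_i|$, and suppose $0<\eta\le\beta M_02^{-I-1}$. For every admissible sequence, $X=a_0+\sum_ta_t\xi_t$ satisfies

$$\Pr(|X-\vartheta|>\eta)\ge\frac{\beta^2}{64}\,e^{-38\beta^2(T/I+1)}.$$

**Proof:** For $0\le j\le I$, let $t_j<T$ be the last index with $M_{t_j}\ge2^{-j}M_0$. Some $j<I$ has $t_{j+1}-t_j\le T/I$. Consider the window $t_j<t\le t_{j+1}+1$. With $M=M_{t_j}$ and $M'=M_{t_{j+1}+1}$, we have $M'\le M/2$ and $\eta\le\beta M/4$.

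Condition on the signs before the window, and let $P$ be the law of the rest. Let $Q$ use the mean $5\beta\operatorname{sign}(a_t)$ inside the window, and the conditional laws of $P$ afterwards. Then

$$\mathbb E_QX-\mathbb E_PX\ge4\beta(M-M')-2\beta M'\ge\beta M.$$

Each step in the window multiplies the second moment of $dQ/dP$ under $P$ by at most $1+(6\beta)^2/(1-\beta^2)$. This moment is therefore at most $R=e^{38\beta^2(T/I+1)}$.

Let $\mathcal A$ be the event $|X-\vartheta|>\eta$. The variable $X$ lies in a fixed interval of length $2M$. If $\vartheta'$ is the point of that interval nearest to $\vartheta$, then $|X-\vartheta'|\le\eta+2M\mathbb 1(\mathcal A)$. Using Cauchy–Schwarz in the last step,

$$\beta M\le2\eta+2M\big(P(\mathcal A)+Q(\mathcal A)\big)\le\beta M/2+4M\sqrt{R\,P(\mathcal A)}.$$

Hence $P(\mathcal A)\ge\beta^2/(64R)$. ∎

Following [7], we use a random weak learner. It draws the values $f(\mathbf x_n)$ independently with means $\beta\operatorname{sign}(z_n)$, and redraws until Eq. 3 holds. For $\mathbf z\ne\mathbf 0$, the edge of a draw has mean $2\gamma$ and is at most 1, so a draw is accepted with probability at least $\gamma$. Every event is thus at most $\gamma^{-T}$ times as likely as it would be without redrawing.

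Set $\eta=\varepsilon^{1/4}$, $I=\lceil\ell/8\rceil$ and $p=N_\varepsilon^{-1/4}$, and fix a unit $\mathbf v\in\mathcal U$. Say that scalar coefficients $(a_t)$ *miss* sample $n$ if $|a_0+\sum_ta_tf_t(\mathbf x_n)-\vartheta_{\mathbf v}(\mathbf x_n)|>\eta$.

*Fixed coefficients.* Fix $(a_t)$ with $M_0\ge\Delta/4$. Since $\gamma\ge\varepsilon^{1/40}$, for small $\varepsilon$ we have $\beta M_02^{-I-1}\ge\gamma\Delta\varepsilon^{1/8}/8\ge\eta$. In the present case $T\le\ell\ln N_\varepsilon/(10^4\gamma^2)$, so the bound in the claim is at least $\gamma^2N_\varepsilon^{-1/8}/80\ge p$.

Give each sample a payoff of $1/2$ if it is missed and $1$ otherwise. Let $Y_{nt}$ be the largest expected payoff of sample $n$ over admissible continuations of $f_1(\mathbf x_n),\dots,f_t(\mathbf x_n)$. By the claim, $Y_{n0}\le1-p/2$.

Without redrawing, the values at the $N$ samples are independent given the past and the query, with means $\pm\beta$. So $\prod_nY_{nt}$ is a supermartingale, and the number $Z$ of misses satisfies $\mathbb E\,2^{-Z}\le e^{-pN/2}$. By Markov's inequality, $\Pr(Z\le pN/4)\le e^{-pN/4}$. With redrawing, this probability is at most $\gamma^{-T}e^{-pN/4}$.

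*Arbitrary coefficients.* Suppose $E\le\varepsilon$, with $\varepsilon$ small. By Eq. 8, $|X_{\mathbf v}|\le N/\varepsilon$ on all samples. Also, at most $8\sqrt\varepsilon N/m\le pN/4$ samples have $|X_{\mathbf v}-\vartheta_{\mathbf v}|>\eta/2$.

Express $X_{\mathbf v}$ in a basis chosen from $1,f_1,\dots,f_T$. Cramer's rule, applied to an invertible square submatrix of signs, bounds the coefficients by $(T+1)!\,N/\varepsilon$. Round them to the nearest multiples of $\eta/(T+1)$. This moves each value by at most $\eta/2$, so the rounded coefficients miss at most $pN/4<N/(2K)$ samples.

Every class of $J$ then contains a sample that is not missed. This forces $2M_0\ge\Delta-2\eta$, and hence $M_0\ge\Delta/4$.

Each rounded coefficient has at most $5(T+2)!\,N/(\varepsilon\eta)\le Ne^{W^3}$ possible values. A union bound gives

$$\Pr(E\le\varepsilon)\le\big(Ne^{W^3}\big)^{T+1}\gamma^{-T}e^{-pN/4}\le\exp\big(2W^5+W^2\ln N-N^{3/4}/4\big)<0.01,$$

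because $N\ge W^{40}$ and $W\ge30$. This completes the proof of Theorem 4. ∎
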